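# Time–Memory Tradeoffs for Distributed Learning with Partial Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with private likelihoods must find which of $M$ hypotheses is true. In each round an agent reveals its belief on a single uniformly random hypothesis. The algorithms of Rao and Vyavahare for this setting store at least one full belief vector per agent, and we ask how far this memory can be cut. Suppose that an agent keeps $S\ge 3\log_2M$ bits besides its own observations, quantizes beliefs to at most logarithmically many bits, and revises each belief at most $R$ times on average, where $4\le R\le M$. We prove that the optimal worst-case learning time on a path of length $D\ge3$ is
$$M+\frac MR\Big(\frac MS+D\Big)$$
up to logarithmic factors. The upper bound holds on every known strongly connected network of diameter $D$. We also treat one agent that hears the exact local beliefs of two neighbors, without feedback and with no limit on revisions. For $3\log_2M\le S\le M$, it needs $\Theta(M^2/S)$ rounds if the neighbors choose their hypotheses independently, and $\Theta(M)$ rounds if they choose the same one.

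***Keywords—*** distributed hypothesis testing, partial information sharing, memory, lower bounds

## 1 Introduction

In distributed hypothesis testing, an agent's own observations may not identify the true hypothesis, so agents pass beliefs to their neighbors. The log-linear rule of [2] and the min-rule of [3] send beliefs on all $M$ hypotheses in every round. Later work lowers this cost by quantization [4, 5], or by sending the belief on one hypothesis, the *topic*, which is either fixed [6, 7] or random [8].

Rao and Vyavahare [1] combine random topics with the min-rule. Their first algorithm stores an $M$-dimensional vector for each neighbor, and their memory-efficient algorithm keeps only the agent's own vectors. They state almost sure learning for both and remark that topics may be drawn jointly or independently. They observe in simulations that the memory-efficient algorithm is slower, and they leave quantization open.

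The guarantees in [1, 8] are asymptotic, and asymptotic rejection rates can be inflated at will [9]. We therefore count the rounds needed to name the truth with a given probability. The closest lower bound that we know for arbitrary algorithms is that of Carpentiero et al. [10]. It allows unlimited messages and memory, and gives a delay governed by graph distances. With $B$-bit messages, the standard reduction from set disjointness [11, 12] gives $\Omega(M/B)$ rounds. Neither bound reflects the random topic or the memory limit.

We prove bounds that are polynomially larger, together with matching algorithms.

- Theorems 1 and 2 concern quantized beliefs. If each belief is revised a bounded number of times, the worst-case time on a path is $M^2/S+MD$ up to logarithmic factors. Memory can then be cut to about $M/D$ bits without slowing learning, but no further. Frequent revisions avoid both costs, and we determine by how much.
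- Theorem 3 concerns one agent that hears exact local beliefs from two neighbors who do not react to it. It determines the learning time up to constants. Independent topics are slower than a common topic by a factor of order $M/S$.

Theorem 1 uses the shrinking two-party simulation of [13, 14]. We slow this simulation down by predicting messages from old beliefs, a step that resembles the tracking of drifting concepts [15]. Theorem 3 uses the Hellinger argument of [16] and the streaming information measure of [17, 18]. Its closest relatives are the lower bounds for the needle problem [18] and for uniformity testing [19, 20]. There the null distribution is fixed and known. Here it depends on a hidden string, given which the planted symbol is impossible under the null. Lemma 4 handles this difference. We do not use the convergence theorems of [1].

## 2 System model

We keep the observation model of [1]. There are $N$ agents on a strongly connected graph $G=(V,E)$ of diameter $D$, and $N_i$ is the set of agents that $i$ hears. The hypotheses are $\mathcal H=\{1,\dots,M\}$, and the true one is $h^*$.

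At time $t$, agent $i$ sees $o_{i,t}\sim f_i(\cdot|h^*)$ from a finite alphabet, independently across agents and time. All likelihoods are positive, and only agent $i$ knows $f_i$. Its *local belief* is
$$\alpha_{i,t}(h)=\frac{\prod_{s\le t}f_i(o_{i,s}|h)}{\sum_{h'}\prod_{s\le t}f_i(o_{i,s}|h')}.\tag{1}$$
In round $t$, agent $i$ speaks on a uniformly random topic $\tau^i_t\in\mathcal H$. Topics are independent over time and independent of the observations. Within a round they are either *common* to all agents or *independent*.

**Assumption 1 ($\gamma$-separation).** For all $h\ne h'$, some agent $i$ satisfies $\sum_o\sqrt{f_i(o|h)f_i(o|h')}\le e^{-\gamma}$.

This is a quantitative form of the identifiability assumption in [1]. Our hard models have $\gamma=1/2$, so their difficulty does not come from weak signals. They use the following distributions on $\{0,\dots,M\}$:
$$p_a(o)=\tfrac34\mathbf 1\{o=a\}+\tfrac1{4(M+1)},\qquad a=0,\dots,M.$$
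For $a\neq a'$ and $M\ge15$, we have $\sum_o\sqrt{p_a(o)p_{a'}(o)}\le\frac14+(M+1)^{-1/2}<e^{-1/2}$.

### 2.1 Algorithms with limited memory

Agent $i$ has a state $W_{i,t}\in\{0,1\}^S$ with a fixed initial value. It also has free access to *side information*: the time, the graph, $f_i$, its own past observations, and a shared random string independent of topics and observations.

The state and side information determine a guess of $h^*$ and a *public belief* $b_{i,t}:\mathcal H\to\{0,1\}^B$. In round $t$ the agent sends $(\tau^i_t,b_{i,t-1}(\tau^i_t))$. Thus, as in [1], the belief is formed before the topic is drawn. The new state is any function of the old state, the agent's topic, the received messages and the side information.

An algorithm *learns in time $T$* if, for every $1/2$-separated model and every $h^*$, all guesses at time $T$ are correct with probability at least $2/3$. It makes *at most $R$ revisions* if, in all these cases and for every agent $i$,
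$$\frac1M\,\mathsf E\sum_{t=1}^T\big|\{h:b_{i,t}(h)\ne b_{i,t-1}(h)\}\big|\le R.\tag{2}$$

Every algorithm satisfies (2) for some $R$. If beliefs only decrease, as in a quantized version of the running minimum in [4], one can take $R=2^B-1$.

The parameter also has a meaning for a probability vector $\beta_t$. Publish each entry rounded to the nearest multiple of $\varepsilon/M$, and refresh it only when its error exceeds $\varepsilon/M$. Each refresh requires a movement of at least $\varepsilon/(2M)$, so one can take
$$R=\frac2\varepsilon\,\mathsf E\sum_t\|\beta_t-\beta_{t-1}\|_1.$$

## 3 Learning with quantized partial information

Consider the undirected path with agents $0,1,\dots,D$. We call the interior agents *relays*.

**Theorem 1.** *There are absolute constants $c>0$ and $M_0$ with the following property. Let $M\ge M_0$, $D\ge3$ and $B,S,R\ge1$, and put $\lambda=B+\log_2(MD)$. Suppose that an algorithm with $B$-bit beliefs, $S$ bits of memory and at most $R$ revisions learns on the path in time $T$, with common or independent topics. Then*
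$$T\ge c\left[\frac MB+\frac{M}{R\lambda}\Big(\frac MS+D\Big)\right].$$
*The bound remains valid if only the relays obey the limits $S$ and $R$ and only one fixed agent must guess correctly. The terms without $S$ also hold for unlimited memory.*

### 3.1 Proof of Theorem 1

Alice and Bob hold sets $A,A'\subseteq\mathcal H$ with $|A\cap A'|\le1$. By [11, 12], every public-coin protocol that decides whether the sets intersect, with error at most $1/3$ on each such input, exchanges $\Omega(M)$ bits in the worst case. We need the following standard consequence.

**Lemma 1.** *Suppose that, whenever $|A\cap A'|=1$, a public-coin protocol exchanges at most $\Gamma$ bits in expectation and a publicly designated player outputs the common element with probability at least $2/3$. Then $\Gamma=\Omega(M)$.*

*Proof.* Stop the protocol if it is about to exceed $6\Gamma$ bits. On intersecting inputs it still succeeds with probability at least $1/2$, by Markov's inequality. The players check with $O(\log M)$ bits whether the output lies in both sets, so they never accept disjoint sets. Two repetitions decide the problem with error at most $1/4$ and $12\Gamma+O(\log M)$ bits. ∎

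We turn the two sets into an observation model. Let $f_0(\cdot|h)=p_0$ for $h\in A$, and $f_0(\cdot|h)=p_h$ otherwise. Define $f_D$ in the same way from $A'$. Relays have one-letter alphabets.

Of any two hypotheses, at least one lies outside $A\cap A'$, and some endpoint separates it from all others. The model is therefore $1/2$-separated. If $A\cap A'=\{h^*\}$ and $h^*$ is true, both endpoints observe samples from $p_0$. The players draw these samples, the topics and the shared string from public coins. Given incoming messages, Alice can then run every agent except $D$, and Bob every agent except $0$.

Split the rounds into windows $I_k=\{kL+1,\dots,(k+1)L\}$ for $k\ge0$, truncated at $T$. For each window choose relays $l_k<r_k$. During $I_k$, Alice simulates the agents $i<r_k$ and Bob simulates the agents $i>l_k$. Every agent is simulated by at least one player.

Alice lacks only the messages of $r_k$, and Bob only those of $l_k$. They predict these messages from the beliefs at the start of the window. Call $t\in I_k$ a *surprise* if, in the true execution,
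$$b_{v,t-1}(\tau^v_t)\ne b_{v,kL}(\tau^v_t)\quad\text{for some }v\in\{l_k,r_k\}.$$
Put $\lambda'=2+2\lceil\log_2T\rceil+2B$.

**Lemma 2.** *Consider one window, or several consecutive windows along which $l_{k+1}=l_k+1$ and $r_{k+1}=r_k-1$. Suppose that at the start each player knows the states of the agents it simulates and of both current relays $l_k,r_k$. If these windows contain $X$ surprises, they can be simulated exactly with at most $2+X\lambda'$ bits.*

*Proof.* Passing to the next window needs no communication, because both players were already simulating $l_{k+1}$ and $r_{k+1}$.

Each player runs ahead using the predicted messages. Alice records the first round in her run at which the message of the current $l_k$ differs from its prediction. Bob does the same for $r_k$. Each sends a flag saying whether such a round exists, followed by its number if it does.

Let $t$ be the next true surprise. Both runs are correct through time $t-1$, and the messages of round $t$ use beliefs at time $t-1$. Hence the earliest reported round is exactly $t$. The players exchange the two true messages of round $t$ and restart from there. This costs at most $\lambda'$ bits. If no surprise remains, both runs are correct and two flags finish the simulation. ∎

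We can now prove the theorem.

*Proof of Theorem 1.* Fix $A,A'$ with one common element. Let $\rho_{v,k}$ be the contribution of the times in $I_k$ to the left side of (2) for agent $v$. Then $\sum_k\rho_{v,k}\le R$ for every relay.

Given the past, $\tau^v_t$ is uniform. So the probability of a surprise at $v$ in round $t\in I_k$ is the expected fraction of entries on which $b_{v,t-1}$ and $b_{v,kL}$ differ. This is zero in the first round of the window and at most $\rho_{v,k}$ afterwards. The total number $X$ of surprises therefore satisfies
$$\mathsf EX\le(L-1)\sum_k(\rho_{l_k,k}+\rho_{r_k,k}).\tag{3}$$
We apply Lemma 1 to three exact simulations.

*Sending every message.* The players exchange all values sent between agents $1$ and $2$. This costs $2BT$ bits, so $T=\Omega(M/B)$.

*A fixed cut.* Take $l_k=1$ and $r_k=2$. Before each window except the first, the players exchange the states of these two relays. They then apply Lemma 2 to that window. By (3), the expected cost is at most
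$$2+(2S+2)\frac TL+2(L-1)R\lambda'.$$
With $L=\lceil\sqrt{ST/(R\lambda')}\,\rceil$, this is at most $2+6\sqrt{STR\lambda'}$. Hence $T=\Omega(M^2/(SR\lambda'))$.

*A moving cut.* Put $J=\lfloor(D+1)/4\rfloor\ge D/6$ and $L=\lceil T/J\rceil$, so there are at most $J$ windows. Draw $u$ uniformly from $\{0,\dots,J-1\}$ with fresh public coins, and set
$$l_k=1+u+k,\qquad r_k=D-1-u-k.$$
Since $2(u+k)\le4J-4\le D-3$, we have $l_k<r_k$. Lemma 2 applies to the whole execution.

On each side only $2J-1$ relays can occur. Each occurs in a given window with probability at most $1/J$. Averaging (3) over $u$ gives
$$\mathsf EX\le(L-1)\,\frac{2(2J-1)R}{J}\le\frac{24RT}{D}.$$
The expected cost is at most $2+24RT\lambda'/D$, so $T=\Omega(MD/(R\lambda'))$.

If $T\le M^2D$, then $\lambda'=O(\lambda)$ and the three bounds give the theorem. If $T>M^2D$, it holds trivially. ∎

### 3.2 Memory-efficient learning

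The matching algorithm applies a one-bit min-rule to one block of $w$ hypotheses at a time. It writes each verdict into $g$ entries of the public belief. Neighbors then hear the verdict $g$ times sooner, at the price of $g$ times as many revisions.

**Theorem 2.** *Let $G$ be any strongly connected graph, known to the agents. Let $\gamma>0$, $\delta\in(0,1)$ and $\eta=\ln(4NM/\delta)$, and let $w,g$ be positive integers with $wg\le M$. There is an algorithm with one-bit beliefs, $2w+\lceil\log_2M\rceil$ bits of memory and at most $4g$ revisions with the following guarantee. In every $\gamma$-separated model, with common or independent topics, all agents guess $h^*$ with probability at least $1-\delta$ at time*
$$T=\Big\lceil\frac{3\eta}{2\gamma}\Big\rceil+2\Big(\Big\lceil\frac Mw\Big\rceil+D+1\Big)\Big\lceil\frac{M\eta}{g}\Big\rceil.$$

We first record a standard estimate for local beliefs.

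**Lemma 3.** *In a $\gamma$-separated model, let $\theta\in(0,1)$ and $t_0=\lceil\frac3{2\gamma}\ln\frac1\theta\rceil$. With probability at least $1-(N+1)M\theta$:*

1. *$\alpha_{i,t}(h^*)>\theta$ for all $i$ and $t$;*
2. *for each $h\ne h^*$, some agent $i$ has $\alpha_{i,t}(h)\le\theta$ for all $t\ge t_0$.*

*Proof.* Let $\Lambda_{i,t}(h)$ be agent $i$'s likelihood ratio of $h$ to $h^*$. Then $1/\alpha_{i,t}(h^*)=\sum_h\Lambda_{i,t}(h)$ is a nonnegative martingale with mean $M$. By Ville's maximal inequality, part 1 fails at a given agent with probability at most $M\theta$.

If $i$ separates $h$ from $h^*$, then $\sqrt{\Lambda_{i,t}(h)}$ is a nonnegative supermartingale whose mean at time $t_0$ is at most $\theta^{3/2}$. It exceeds $\sqrt\theta$ at some $t\ge t_0$ with probability at most $\theta$. Since $\alpha_{i,t}(h)\le\Lambda_{i,t}(h)$, a union bound finishes the proof. ∎

*Proof of Theorem 2.* Take $\theta=e^{-\eta}$, wait $t_0$ rounds, and put $A_i=\{h:\alpha_{i,t_0}(h)>\theta\}$. Later observations are ignored. On the event of Lemma 3, $\bigcap_iA_i=\{h^*\}$.

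Divide $\mathcal H$ into $J=\lceil M/w\rceil$ blocks of at most $w$ consecutive hypotheses. Put
$$C(h)=\{h,h+w,\dots,h+(g-1)w\}\pmod M.$$
Within one block these sets are disjoint and have size $g$, because $wg\le M$.

A *sweep* has $J+D+1$ phases of $L=\lceil M\eta/g\rceil$ rounds. Each agent has a level $\ell_i\in\{0,\dots,D\}$ and an input set $X_i$. It handles block $k\in\{1,\dots,J\}$ as follows.

1. In phase $k+\ell_i$, it initializes a register with the bits $\mathbf 1\{h\in X_i\}$ for $h$ in the block. It clears bit $h$ whenever a neighbor of level $\ell_i-1$ sends $0$ on a topic in $C(h)$.
2. If a bit is still set at the end of this phase, it overwrites its stored guess with the corresponding hypothesis.
3. Throughout the next phase, its public belief is $0$ on $C(h)$ for every cleared bit $h$, and $1$ elsewhere.

When the agent displays no block, its public belief is identically $1$. It needs two registers and a stored guess. Displaying and withdrawing all blocks changes at most $2gM$ entries, so two sweeps make at most $4g$ revisions.

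Call a sweep *complete* if, for each agent and each $h$, the agent's topic falls in $C(h)$ during the phase in which it displays the block of $h$. This fails with probability at most $NM(1-g/M)^L\le NM\theta$. In a complete sweep, the set $Y_i$ of hypotheses whose bits survive at agent $i$ satisfies
$$Y_i=X_i\cap\bigcap_{j\in N_i:\ \ell_j=\ell_i-1}Y_j.$$

Fix a root, and measure distances in the direction of the messages. In the first sweep, let $X_i=A_i$ and $\ell_i=D-\operatorname{dist}(i,\text{root})$. Every other agent is heard by an agent one level higher, so $Y_{\text{root}}=\bigcap_iA_i=\{h^*\}$.

In the second sweep, let $\ell_i=\operatorname{dist}(\text{root},i)$. The root's input is its stored guess, and all other inputs are $\mathcal H$. Induction on the level gives $Y_i=\{h^*\}$ for every $i$. The total failure probability is at most $(N+1)M\theta+2NM\theta\le\delta$. ∎

**Corollary 1.** *Let $M$ be sufficiently large, $D\ge3$, $1\le B\le\log_2(MD)$, $S\ge3\log_2M$ and $4\le R\le M$. Put $\Phi=M+\frac MR(\frac MS+D)$. With common or independent topics, the least learning time $T^*$ on the path satisfies, for absolute constants $c_1,c_2>0$,*
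$$\frac{c_1\Phi}{\log(MD)}\le T^*\le c_2\,\Phi\log(MD).$$

*Proof.* The lower bound is Theorem 1. For the upper bound, use Theorem 2 with $\gamma=1/2$, $\delta=1/3$, $g=\lfloor R/4\rfloor$ and
$$w=\min\big\{\lfloor(S-\lceil\log_2M\rceil)/2\rfloor,\ \lfloor M/g\rfloor\big\}.$$
Then $M/w=O(M/S+g)$, which gives the claim. ∎

For bounded $R$, we get $\Phi=\Theta(M^2/S+MD)$, and the two terms meet at $S=M/D$. For $R=M$, we get $\Phi=\Theta(M+D)$. So the dependence on revisions cannot be removed from Theorem 1.

## 4 Learning from exact local beliefs

We now drop quantization and the limit on revisions, and instead fix what the senders say. A *listener* has uninformative observations and $S$ bits of memory. It hears two agents $j=1,2$, who send $(\tau^j_t,\alpha_{j,t-1}(\tau^j_t))$ exactly and do not react to the listener. It may process these real numbers in any way.

**Theorem 3.** *Let $M$ be sufficiently large and $3\log_2M\le S\le M$. Let $T^*$ be the least time at which some listener guesses $h^*$ with probability at least $2/3$, for every $1/2$-separated model and every $h^*$. Then*
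$$T^*=\Theta(M^2/S)\ \text{ with independent topics},\qquad T^*=\Theta(M)\ \text{ with common topics}.$$

### 4.1 Proof of Theorem 3

The lower bound reduces to the following problem. Let $n\ge2$. Draw $x\in\{0,1\}^n$ and indices $k^*,\kappa_1,\kappa_2,\ldots\in\{1,\dots,n\}$ uniformly and independently.

- In the *null stream*, symbol $s$ is $(\kappa_s,x_{\kappa_s})$.
- The *planted stream* is the same, except that the bit is flipped when $s$ is even and $\kappa_s=k^*$.

A deterministic automaton with time-dependent transitions and $\sigma$-bit states $W_s$ reads the stream and tries to output $k^*$.

Information is measured in nats. We write $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and use the standard bounds $d_H^2\le\mathrm{KL}$ and $d_H^2\le2\,\mathrm{TV}$.

Fix $x$ and consider the null stream. For $s\le t$, define two laws of $W_t$ given $W_{s-1}$:

- $\nu^k_{s,t}$ is conditioned on $k$ occurring at time $s$ and at no other time in $[s,t]$.
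- $\bar\nu^k_{s,t}$ is conditioned on $k$ not occurring in $[s,t]$.

The second law, as a function of $W_{s-1}$, does not depend on $x_k$. The next lemma shows that the last occurrence of a typical index leaves little trace in memory.

**Lemma 4.** *For every $x$ and $t$, under the null stream,*
$$\frac1n\sum_{k=1}^n\ \sum_{s=\max(1,t-n+1)}^t\mathsf E\,d_H^2(\nu^k_{s,t},\bar\nu^k_{s,t})\le75\sigma.$$

*Proof.* Let $q_r$ be the law of $\kappa_r$ given $(\kappa_{<r},W_t)$, and let $\pi$ be uniform. The chain rule gives
$$\sum_{r\le t}\mathsf E\,\mathrm{KL}(q_r\|\pi)=\sum_{r\le t}I(\kappa_r;W_t\mid\kappa_{<r})\le\sigma.\tag{4}$$
Let $e_{r,k}$ be the KL divergence of $\mathrm{Bernoulli}(q_r(k))$ from $\mathrm{Bernoulli}(1/n)$, and put $v=\pi-q_r$. Applying $\ln y\le y-1$ to the terms containing $1-q_r(k)$ gives
$$\sum_ke_{r,k}\le\mathrm{KL}(q_r\|\pi)+\tfrac n{n-1}\|v\|_2^2.$$
The entries of $v$ sum to zero, so $\|v\|_2^2\le\frac12\|v\|_1^2\le\mathrm{KL}(q_r\|\pi)$ by Pinsker's inequality. Hence
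$$\sum_{r\le t}\sum_k\mathsf E\,e_{r,k}\le3\sigma.\tag{5}$$

For fixed $k$, let $F_{s,r}$ be the event that $k$ does not occur at times $s+1,\dots,r$. We claim that, for $0\le t-s\le n$,
$$d_H^2\big(\mathcal L(W_t\mid\kappa_{\le s},F_{s,t}),\,\mathcal L(W_t\mid\kappa_{\le s})\big)\le4\sum_{r=s+1}^t\mathsf E\big[\mathbf 1_{F_{s,r-1}}e_{r,k}\mid\kappa_{\le s}\big].\tag{6}$$
To prove this, fix $\kappa_{\le s}$. Since $\mathsf P(F_{s,t})\ge(1-1/n)^n\ge1/4$, the left side is at most $4I(W_t;\mathbf 1_{F_{s,t}})$. Moreover,
$$\begin{aligned}
I(W_t;\mathbf 1_{F_{s,t}})&\overset{(a)}\le\sum_{r=s+1}^t\mathsf P(F_{s,r-1})\,I\big(W_t;\mathbf 1\{\kappa_r=k\}\mid F_{s,r-1}\big)\\
&\overset{(b)}\le\sum_{r=s+1}^t\mathsf E\big[\mathbf 1_{F_{s,r-1}}e_{r,k}\big].
\end{aligned}$$
Step (a) is the chain rule for the decreasing indicators $\mathbf 1_{F_{s,r}}$. Step (b) adjoins $\kappa_{<r}$ to $W_t$ and uses that $\kappa_r$ is uniform given $F_{s,r-1}$. This proves (6).

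Let $\mu_s$ be the law of $W_t$ given $\kappa_{<s}$, and let $\mu_s^k$ be its law given also $\kappa_s=k$. These laws depend on $\kappa_{<s}$ only through $W_{s-1}$. We pass from $\nu^k_{s,t}$ to $\bar\nu^k_{s,t}$ in three steps, with sums over the range in the statement.

First, multiply (6) by $\mathbf 1\{\kappa_s=k\}$ and take expectations. For fixed $r$ and $k$, the events $\{\kappa_s=k\}\cap F_{s,r-1}$ with $s<r$ are disjoint. So (5) gives
$$\frac1n\sum_{k,s}\mathsf E\,d_H^2(\nu^k_{s,t},\mu_s^k)\le12\sigma.$$
Second, (4) gives
$$\frac1n\sum_{k,s}\mathsf E\,d_H^2(\mu_s^k,\mu_s)\le\sum_sI(\kappa_s;W_t\mid\kappa_{<s})\le\sigma.$$
Third, apply (6) with $s-1$ in place of $s$. There are at most $n$ values of $s$, so (5) gives
$$\frac1n\sum_{k,s}\mathsf E\,d_H^2(\mu_s,\bar\nu^k_{s,t})\le12\sigma.$$
The triangle inequality for $d_H$ now gives the bound $3(12+1+12)\sigma=75\sigma$. ∎

The next lemma is a discrete form of a standard Hellinger estimate [21, Ch. V]. We include a proof.

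**Lemma 5.** *Let $P,Q$ be the path laws of two finite Markov chains with the same initial state and kernels $P_j,Q_j$. Let $\Delta_j$ be $d_H^2(P_j,Q_j)$ evaluated at the state before step $j$. Then $\mathrm{TV}(P,Q)\le2\big(\mathsf E_P\sum_j\Delta_j\big)^{1/2}$.*

*Proof.* Under $P$, let $Y_j$ be the square root of the likelihood ratio $Q/P$ of the first $j$ steps. Given the past, write $Y_j=yz$, where $y=Y_{j-1}$ and $z=\sqrt{Q_j/P_j}$. Then $\mathsf E(1-z)=\Delta_j/2$ and $\mathsf E(1-z)^2\le\Delta_j$.

If $y\le1$, then
$$\mathsf E(1-yz)^2\le(1-y)^2+y(1-y)\Delta_j+y^2\Delta_j\le(1-y)^2+\Delta_j.$$
If $y>1$, then $\mathsf E(1-yz)_+^2\le\mathsf E(1-z)^2\le\Delta_j$. By induction, the final value $Y$ satisfies $\mathsf E(1-Y)_+^2\le\mathsf E\sum_j\Delta_j$. Finally, $\mathrm{TV}(P,Q)=\mathsf E(1-Y^2)_+\le2\,\mathsf E(1-Y)_+$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 6.** *Let $m$ be a multiple of $n$. After $m$ symbols of the planted stream, the automaton outputs $k^*$ with probability at most $(2+200\sqrt{m\sigma})/n$.*

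*Proof.* Condition on $k^*=k$, on all bits of $x$ except $x_k$, and on the set $U=\{s\le m:\kappa_s=k\}$. Record the states at the checkpoints
$$\{s-1:s\in U\}\cup\{0,n,2n,\dots,m\}.$$
They form a Markov chain $\Pi$. Each step covers an interval $[s,t]$ of at most $n$ symbols, in which $k$ can occur only at time $s$.

Let $P^{ab}$ be the law of $\Pi$ when index $k$ carries bit $a$ at odd times and bit $b$ at even times. If $x_k=a$, the null law is $P^{aa}$ and the planted law is $P^{a,1-a}$.

Each step depends on at most one of $a,b$, so $P^{ab}=\phi_a\psi_b$ for nonnegative functions of the path. As in [16], the inequality $\phi_0+\phi_1\ge2\sqrt{\phi_0\phi_1}$ gives
$$\sqrt{P^{00}P^{01}}+\sqrt{P^{11}P^{10}}\ge2\sqrt{P^{00}P^{11}}.$$
Summing over paths, we obtain
$$\tfrac12\big[d_H^2(P^{00},P^{01})+d_H^2(P^{11},P^{10})\big]\le d_H^2(P^{00},P^{11}).\tag{7}$$

Let $Q$ be the chain that uses the kernel $\bar\nu^k_{s,t}$ at every step. It does not depend on $x_k$. The chain $P^{aa}$ differs from $Q$ only at steps with $s\in U$, where it uses $\nu^k_{s,t}$. Let $\mathcal E_a$ be the expectation under $P^{aa}$ of the sum of $d_H^2(\nu^k_{s,t},\bar\nu^k_{s,t})$ over these steps. By Lemma 5,
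$$d_H^2(P^{00},P^{11})\le2\,\mathrm{TV}(P^{00},Q)+2\,\mathrm{TV}(P^{11},Q)\le4\big(\sqrt{\mathcal E_0}+\sqrt{\mathcal E_1}\big).\tag{8}$$

Let $\bar{\mathcal E}$ be the average of $\mathcal E_{x_k}$ over $k$, $x$ and $U$. For fixed $k$ and $x$, the event that $[s,t]$ is a step with $s\in U$ depends only on $\kappa_s,\dots,\kappa_{t+1}$. It is therefore independent of $W_{s-1}$. It requires $\kappa_s=k$ and, unless $n$ divides $t$, also $\kappa_{t+1}=k$. Its probability is thus at most $1/n$ for the $m/n$ multiples of $n$, and at most $1/n^2$ for the other values of $t$. Lemma 4 gives
$$\bar{\mathcal E}\le\Big(\frac mn\cdot\frac1n+m\cdot\frac1{n^2}\Big)75\sigma=\frac{150\,m\sigma}{n^2}.$$

The triple $(k^*,x,U)$ has the same law in both streams. By (7), (8) and Jensen's inequality, the two laws of $(k^*,x,U,\Pi)$ satisfy
$$d_H^2\le8\sqrt{\bar{\mathcal E}}\le100\sqrt{m\sigma}/n.$$
In the null stream the output is independent of $k^*$, so it is correct with probability at most $1/n$. By the triangle inequality in $\ell_2$, the planted success probability $p$ satisfies $\sqrt p\le n^{-1/2}+d_H$. Hence $p\le2/n+2d_H^2$. ∎

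*Proof of Theorem 3.* **Lower bounds.** Put $n=\lfloor M/2\rfloor$, and label $2n$ hypotheses as $(k,z)$ with $1\le k\le n$ and $z\in\{0,1\}$. Draw $x$ and $k^*$ uniformly. Let $y_k=1-x_k$ for $k\ne k^*$, and let $y_{k^*}=x_{k^*}$. Set
$$f_1(\cdot|(k,z))=\begin{cases}p_0,&z=x_k,\\p_k,&z\ne x_k,\end{cases}$$
and define $f_2$ in the same way from $y$. If $M$ is odd, give the extra hypothesis the likelihood $p_{n+1}$ at both senders.

Take $h^*=(k^*,x_{k^*})$. For every other hypothesis, some sender assigns it a distribution that this sender uses for no other hypothesis. So the model is $1/2$-separated. Both senders observe samples from $p_0$.

Each sender's multiset of likelihoods is independent of $x$ and $k^*$, and hence so is the denominator in (1). Sender 1's message on $(k,z)$ is therefore determined by $(k,x_k)$, by $z$, and by its observations. The same holds for sender 2 with $y$.

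The following variables are independent of $x$, $k^*$ and the topic indices:

- the observations and the listener's randomness;
- the second coordinates of the topics;
- for odd $M$, the coins that decide whether a topic is replaced by the extra hypothesis.

Fix them so that the average success probability remains at least $2/3$.

Present the two messages of each round in order, encoding sender 2's bit as $1-y_k$. The listener becomes a deterministic automaton reading $2T$ symbols. It can store the first symbol of a round within $\sigma=S+\lceil\log_2M\rceil\le2S$ bits. With independent topics its input is exactly the planted stream. With common topics the only change is that $\kappa_{2t-1}=\kappa_{2t}$.

In either case, the planted and null runs agree unless sender 2 draws the index $k^*$. Thus $2/3\le1/n+T/n$, and $T\ge n/2$ for large $M$. This is the lower bound for common topics.

For independent topics, append ignored symbols until the length $m$ is a multiple of $n$. Then $m\le2T+n\le4T$. Lemma 6 gives $m\sigma=\Omega(n^2)$, so $T=\Omega(M^2/S)$.

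**Upper bounds.** Apply Lemma 3 to the two senders with $\theta=1/(100M)$, and wait $t_0=O(\log M)$ rounds. Say that a sender *confirms* a topic if its value exceeds $\theta$. With probability at least $0.97$, both senders confirm $h^*$ whenever they speak on it, and each false hypothesis has a sender that never confirms it after the wait.

With common topics, store any topic that both senders confirm. The topic $h^*$ appears within $3M$ rounds with probability at least $1-e^{-3}$.

With independent topics, divide the hypotheses into blocks of at most $w=\lfloor(S-\lceil\log_2M\rceil)/2\rfloor=\Omega(S)$. Spend $3M$ rounds on each block. Use two bits per hypothesis to record confirmations, and store any hypothesis that both senders have confirmed. Both speak on $h^*$ during its block with probability at least $1-2e^{-3}$. The time is $t_0+3M\lceil M/w\rceil=O(M^2/S)$.

Both listeners succeed with probability greater than $2/3$. ∎

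## 5 Conclusion

For quantized beliefs shared on random topics, we determined the worst-case tradeoff between time, memory and revisions on a path, up to logarithmic factors. With a bounded number of revisions, each hop costs about $M$ rounds, and memory below about $M/D$ bits slows learning. For a listener that hears exact local beliefs, we determined the time up to constants and separated common topics from independent ones.

Three questions remain open. The first is to close the logarithmic gap in Corollary 1. The second is whether the same time is attainable for all $D$ with beliefs that never increase, since our algorithm withdraws its rejections. The third is to extend Theorem 3 to senders that apply a min-rule to the listener's replies.
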